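# Soft-OMP: A short proof of the corrected approximation theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Soft-OMP is a relaxation of Orthogonal Matching Pursuit (OMP) governed by a temperature parameter. Mohammad-Taheri, Colbrook and Brugiapaglia stated that it converges to OMP as the temperature vanishes, and that it is $\epsilon$-accurate below an explicit temperature. Their 2024 statement is false as printed. We prove it for matrices with unit-norm columns under three provisos, and show by examples that none can be dropped. For convergence, OMP must meet no tie. For the error bound, $\epsilon$ must be less than half the selection gap of one of the two algorithms, and the restricted isometry constant (assumed less than one) must have order at least the number of iterations. The proof consists of one inner-product identity and one induction. It invokes no matrix perturbation theorem and gives a smaller constant.**

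***Index Terms*—OMP, Soft-OMP, softsort, least squares, algorithm unrolling**

## I. Introduction

Unrolling an algorithm into a trainable network requires useful gradients, and the greedy choice in OMP [1], [2] provides none. Mohammad-Taheri, Colbrook and Brugiapaglia [3] replace this choice by a row of the softsort matrix of [4], and call the result Soft-OMP. Their main theorem [3, Theorem 1] bounds the distance between the two algorithms.

That theorem is announced without proof. The only proof we know of is for the version in the same authors' later paper [5, Theorem 3.6]. According to its outline, it first ensures that the algorithms choose the same indices, then compares their selection matrices, and finally transfers this comparison to the signals. We keep the first of these ideas, which also appears in stability results for OMP itself [6, Lemma 15].

We replace the other two steps by a comparison of subspaces. The iterate of Soft-OMP depends only on the span of the selection rows, so the softmax denominators can be discarded. Two orthogonality relations then control the signal and the residual together. Both ingredients have classical antecedents: least-squares fits are invariant under rescaling of columns, and their sensitivity was analyzed by Wedin [7], among others. This note contributes the following:

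- We give a self-contained proof that needs no estimate of the selection matrices, no pseudoinverse, and no singular value perturbation theorem.
- We show that the statement printed in [3] needs three provisos: no ties in OMP for convergence, and, for the error bound, a tolerance that is small relative to a selection gap and a restricted isometry constant of sufficient order.
- Under these provisos, we lower the constant of [3] by a factor of at least $(\sqrt n+1)\sqrt{N-1}/2$, for $n$ iterations and $N$ columns.

Our comparison with [5] rests on its proof outline; we have not checked its appendix or its exact hypotheses. As we recall it, that version already limits $\epsilon$ by the gap of OMP and subtracts a multiple of $\epsilon$ from this gap. We claim no priority for that repair, and our counterexamples concern only [3].

## II. Background

Fix $n\ge1$, $y\in\mathbb C^m$, and a matrix $A\in\mathbb C^{m\times N}$ with $N\ge2$ columns $a_j$ of unit norm. We write $\|\cdot\|$ for the Euclidean and spectral norms and $e_j$ for the coordinate vectors. The restricted isometry constant $\delta_s$ is the least $\delta\ge0$ such that $\big|\|Au\|^2-\|u\|^2\big|\le\delta\|u\|^2$ for all $s$-sparse $u$. Whenever a maximizer or minimizer below is not unique, any choice is allowed.

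### A. OMP and Soft-OMP

Starting from $x^{(0)}=0$, the $k$th iteration of OMP computes scores, an index and a signal:

$$v^{(k)}=|A^*(y-Ax^{(k-1)})|,\qquad j^{(k)}\in\operatorname*{argmax}_j v^{(k)}_j,$$

$$x^{(k)}\in\operatorname*{argmin}_{z\in U_k}\|y-Az\|,\qquad U_k=\operatorname{span}\{e_{j^{(1)}},\dots,e_{j^{(k)}}\}.$$

Its selection matrix $\Pi^{(k)}$ has rows $e_{j^{(1)}}^\top,\dots,e_{j^{(k)}}^\top$.

Soft-OMP at temperature $\tau>0$ starts from $\tilde x^{(0)}=0$ and uses the scores $\tilde v^{(k)}=|A^*(y-A\tilde x^{(k-1)})|$. The first row of the softsort matrix of $\tilde v^{(k)}$ is $(q^{(k)})^\top/\|q^{(k)}\|_1$, where

$$q^{(k)}_j=\exp\!\Big(\frac{\tilde v^{(k)}_j-\max_i\tilde v^{(k)}_i}{\tau}\Big).\tag{1}$$

The rows obtained in the first $k$ iterations form $\tilde\Pi^{(k)}$, and

$$\tilde x^{(k)}=(\tilde\Pi^{(k)})^\top\tilde w,\qquad \tilde w\in\operatorname*{argmin}_{w\in\mathbb C^k}\|y-A(\tilde\Pi^{(k)})^\top w\|.\tag{2}$$

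### B. The original statement

Let $\operatorname{gap}(v)$ be the largest entry of $v$ minus the second largest, so that it vanishes exactly when the maximum is tied. Put

$$g=\min_{1\le k\le n}\operatorname{gap}(v^{(k)}),\qquad \tilde g=\min_{1\le k\le n}\operatorname{gap}(\tilde v^{(k)}).$$

Note that $\tilde g$ depends on $\tau$, while $g$ does not. Under the hypothesis $\tilde g>0$, [3, Theorem 1] makes two assertions.

**(P1)** $\tilde\Pi^{(n)}\to\Pi^{(n)}$ and $\tilde x^{(n)}\to x^{(n)}$ as $\tau\to0$.

**(P2)** $\|x^{(n)}-\tilde x^{(n)}\|\le\epsilon$ whenever $\tau\le\tilde g/\log(C/\epsilon)$, where

$$C=\sqrt{2n}\,(N-1)\,\frac{\sqrt{1-\delta_s}+(\sqrt n+1)\|A\|}{1-\delta_s}\,\|y\|.$$

The formula for $C$ presupposes $\delta_s<1$. No range for $\epsilon$ and no relation between $s$ and $n$ is printed.

## III. Main results

### A. The approximation theorem

Let $\sigma=\min\{\|Au\|:u\in U_n,\ \|u\|=1\}$. Since the columns have unit norm, $\sigma\le1\le\|A\|$. When $\sigma>0$, define

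$$K=\sqrt{8n(N-1)}\;\frac{\|A\|\,\|y\|}{\sigma^2}.$$

*Theorem 1 (Soft-OMP follows OMP):* In the setting of Section II, the following statements hold.

(i) If $g>0$, then $\sigma>0$, and $\tilde\Pi^{(n)}\to\Pi^{(n)}$ and $\tilde x^{(n)}\to x^{(n)}$ as $\tau\to0$.

(ii) Suppose that $\sigma>0$, that $0<\epsilon<\frac12\max\{g,\tilde g\}$, and that

$$\tau\le\frac{\gamma}{\log(K/\epsilon)},\qquad\text{where }\gamma=\max\{\tilde g,\ g-2\epsilon\}.\tag{3}$$

Then, for $1\le k\le n$, the vectors $v^{(k)}$ and $\tilde v^{(k)}$ have the same unique maximizer, and $\|x^{(k)}-\tilde x^{(k)}\|\le\epsilon$.

*Corollary 1 (The original constant):* If $n\le s$ and $\delta_s<1$, then (P2) holds for $0<\epsilon<\frac12\max\{g,\tilde g\}$.

*Proof:* We have $\sigma^2\ge1-\delta_s>0$, and hence

$$C\ge\tfrac12(\sqrt n+1)\sqrt{N-1}\,K\ge K.$$

Since $\gamma\ge\tilde g$ and $K>\epsilon$ (see Section III-C), the temperature condition in (P2) implies (3). ∎

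### B. Least squares on nearby subspaces

As $w$ varies in (2), the vector $(\tilde\Pi^{(k)})^\top w$ runs through the span of $q^{(1)},\dots,q^{(k)}$. Therefore

$$\tilde x^{(k)}\ \text{ minimizes }\ \|y-Az\|\ \text{ over }\ z\in\operatorname{span}\{q^{(1)},\dots,q^{(k)}\}.\tag{4}$$

The two algorithms thus solve the same problem on different subspaces.

*Lemma 1 (Tilting a subspace):* Let $U\subseteq\mathbb C^N$ be a subspace on which $\|Au\|\ge\sigma\|u\|$, where $0<\sigma\le\|A\|$. Let $D:U\to\mathbb C^N$ be linear, with $\|A\|\|D\|\le\theta\sigma$ and $\theta\le1/5$. If $x$ and $\tilde x$ minimize $\|y-Az\|$ over $U$ and $(I+D)U$, respectively, then

$$\max\{\sigma\|\tilde x-x\|,\ \|A(\tilde x-x)\|\}\le\sqrt8\,\theta\|y\|.$$

*Proof:* The hypotheses give

$$\|ADu\|\le\|A\|\|Du\|\le\theta\|Au\|\qquad(u\in U).\tag{5}$$

Write $\tilde x=z+Dz$ with $z\in U$, and put $h=z-x\in U$. By optimality, $r=y-Ax$ is orthogonal to $Ah$, and $\tilde r=y-A\tilde x$ is orthogonal to $Ah+ADh$. Taking the inner product of $Ah=r-\tilde r-ADz$ with $Ah$ therefore yields

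$$\|Ah\|^2=\langle\tilde r,ADh\rangle-\langle ADz,Ah\rangle\le\theta\big(\|\tilde r\|+\|Az\|\big)\|Ah\|.$$

Also, $\|A\tilde x\|\ge\frac45\|Az\|$ by (5). Since $\tilde x-x=h+Dz$, both quantities to be bounded are at most

$$\|Ah\|+\|A\|\|Dz\|\le\theta\big(\|\tilde r\|+2\|Az\|\big)\le\theta\big(\|\tilde r\|+\tfrac52\|A\tilde x\|\big).$$

Cauchy–Schwarz concludes, because $\|\tilde r\|^2+\|A\tilde x\|^2=\|y\|^2$ and $1+(5/2)^2<8$. ∎

### C. Proof of Theorem 1

*Part (ii).* Least-squares residuals have norm at most $\|y\|$, so all scores lie in $[0,\|y\|]$. It follows that $2\epsilon<\|y\|\le K$, and that

$$\theta:=\frac{\sigma\epsilon}{\sqrt8\,\|y\|}<\frac15.$$

We show by induction on $k\le n$ that $j^{(1)},\dots,j^{(k)}$ are distinct and that

$$\|q^{(i)}-e_{j^{(i)}}\|\le\sqrt{N-1}\,\epsilon/K\qquad(1\le i\le k),\tag{6}$$

$$\|\tilde x^{(k)}-x^{(k)}\|\le\epsilon,\qquad\|A(\tilde x^{(k)}-x^{(k)})\|\le\epsilon.\tag{7}$$

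This is trivial for $k=0$. Assume it for $k-1$.

By (7), corresponding entries of $v^{(k)}$ and $\tilde v^{(k)}$ differ by at most $\epsilon$. One of these vectors has gap greater than $2\epsilon$. Hence both have the unique maximizer $j^{(k)}$, and $\operatorname{gap}(\tilde v^{(k)})\ge\gamma$. This index is new: $v^{(k)}$ is positive there, whereas it vanishes at the earlier indices by the optimality of $x^{(k-1)}$.

By (1) and (3), the vector $q^{(k)}$ equals $1$ at $j^{(k)}$, and its other entries lie between $0$ and $e^{-\gamma/\tau}\le\epsilon/K$. This proves (6).

Define $D$ on $U_k$ by $De_{j^{(i)}}=q^{(i)}-e_{j^{(i)}}$. By (4), $\tilde x^{(k)}$ is a least-squares solution over $(I+D)U_k$. Bounding the spectral norm by the Frobenius norm gives

$$\|A\|\|D\|\le\|A\|\sqrt{n(N-1)}\,\epsilon/K=\theta\sigma.$$

Lemma 1 now yields (7), since $\sqrt8\,\theta\|y\|=\sigma\epsilon\le\epsilon$. This completes the induction.

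*Part (i).* If $g>0$, each column chosen by OMP has nonzero inner product with a residual that is orthogonal to all previously chosen columns. The chosen columns are therefore independent, so $\sigma>0$.

For each $\epsilon\in(0,g/2)$, part (ii) applies to all $\tau\le(g-2\epsilon)/\log(K/\epsilon)$, and this positive threshold does not depend on $\tau$. By (6) and (7), $q^{(k)}\to e_{j^{(k)}}$ for all $k\le n$, and $\tilde x^{(n)}\to x^{(n)}$. Dividing $q^{(k)}$ by $\|q^{(k)}\|_1\to1$ gives $\tilde\Pi^{(n)}\to\Pi^{(n)}$. ∎

*Remark 1:* When $\sigma>0$, the no-tie hypothesis of [3] does imply (P1) if it holds uniformly. Indeed, if $\tilde g\ge c>0$ for arbitrarily small $\tau$, then part (ii) with $\epsilon=c/3$ shows that $g>0$.

*Remark 2:* Neither the exponential rate nor the factor $\sqrt{N-1}$ can be improved in general. For $A=I_N$, $y=e_1$ and $n=1$, we have $g=\tilde g=1$ and $K=\sqrt{8(N-1)}$. The error is exactly $b/\sqrt{1+b^2}$, where $b=\sqrt{N-1}\,e^{-1/\tau}$. As $\tau\to0$, this is asymptotic to $Ke^{-\tilde g/\tau}/\sqrt8$.

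## IV. Counterexamples

We now show that none of the three provisos can be omitted. In each example, $N=3$ and $n=2$, and the soft iterates are computed from (4).

### A. Ties in OMP

Take $A=I_3$ and $y=(2,1,-1)$. Put $\eta=e^{-1/\tau}$ and $c=2/(1+2\eta^2)$. Then

$$q^{(1)}=(1,\eta,\eta),\qquad\tilde x^{(1)}=cq^{(1)},\qquad\tilde v^{(2)}=(2c\eta^2,\ 1-c\eta,\ 1+c\eta).$$

Since $0<c\eta<1$, the third score is strictly the largest. Thus $\tilde g>0$ for every $\tau>0$.

However, $\eta/\tau\to0$ as $\tau\to0$, so $q^{(2)}\to(0,1,1)$. The second row of $\tilde\Pi^{(2)}$ tends to $(0,\frac12,\frac12)$, and $\tilde x^{(2)}\to(2,0,0)$. OMP returns $(2,1,0)$ or $(2,0,-1)$. Hence (P1) fails however OMP breaks its tie.

### B. A tolerance larger than the gaps

Take $A=I_3$ and $s=2$. For small $t>0$, let

$$y=(1+2t,\ 1+t,\ 1),\qquad\tau=\frac{t}{\log(1/(3t))},\qquad\epsilon=3tC.$$

OMP selects the indices $1$ and $2$, with $g=t$. For Soft-OMP, $q^{(1)}=(1,3t,9t^2)$ and $\tilde x^{(1)}=(1+5t+O(t^2))\,q^{(1)}$, whence

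$$\tilde v^{(2)}=(3t,\ 1-2t,\ 1)+O(t^2).$$

For small $t$, we thus have $\tilde g=t$, and the temperature condition of (P2) holds with equality.

As $t\to0$, we have $q^{(1)}\to e_1$ and $q^{(2)}\to e_3$. Consequently $\tilde x^{(2)}\to(1,0,1)$, while $x^{(2)}\to(1,1,0)$. The error tends to $\sqrt2$ although $\epsilon\to0$, so (P2) fails.

Moreover, $\epsilon/t\to12\sqrt3\,(2+\sqrt2)<71$. The factor $\frac12$ in Corollary 1 therefore cannot be replaced by $71$.

### C. A restricted isometry constant of too low an order

Let $\alpha=\arcsin(1/30)$, and take

$$a_1=e_1,\quad a_2=(\cos\alpha,\sin\alpha,0),\quad a_3=e_3,\quad y=(1,-1,0).$$

With $s=1$ we have $\delta_s=0$, and $\|A\|\le\sqrt2$ gives $C\le8+12\sqrt2<25$. OMP produces

$$v^{(1)}=(1,\ \cos\alpha-\sin\alpha,\ 0),\quad v^{(2)}=(0,\ \sin\alpha,\ 0),\quad x^{(2)}=(1+\cot\alpha,\ -30,\ 0).$$

As $\tau\to0$, we have $q^{(1)}=e_1+o(\tau)$, so $\tilde v^{(2)}=v^{(2)}+o(\tau)$ and $\tilde g=\sin\alpha+o(\tau)$. With $\eta=e^{-\tilde g/\tau}$, it follows that $q^{(1)}_3=o(\eta)$ and $q^{(2)}_3=(1+o(1))\eta$.

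By Theorem 1(i), the coefficients of $\tilde x^{(2)}$ in the basis $q^{(1)},q^{(2)}$ tend to $1+\cot\alpha$ and $-30$. The third coordinate alone therefore contributes an error of $(30+o(1))\eta$. For small $\tau$, this contradicts (P2) with $\epsilon=C\eta$, even though $\epsilon<g/2$.

## V. Conclusion and extensions

Without the softmax denominators, Soft-OMP is least squares on a tilted coordinate subspace. Under the hypotheses of Theorem 1, a small tilt keeps the residuals close, and close residuals keep the next tilt small. This single induction yields the index agreement, the error bound and the limit.

The argument also covers the weighted algorithms of [3], whose scores are $|WA^*r|$ for a residual $r$ and a diagonal matrix $W$. We used only that the $j$th score is $|\langle r,b_j\rangle|$, where $b_j$ is a multiple of $a_j$ of norm at most one. Theorem 1 therefore holds unchanged when $\|W\|\le1$, with gaps computed from the weighted scores. Larger weights reduce to this case, because dividing $W$ and $\tau$ by the same positive number alters neither algorithm.
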